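\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Cov}{Cov}

\title{Notes on the Sign and Size of Retention Correlations in the Retroactive Interference Model of Forgetting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that in the Retroactive Interference Model of Forgetting with $n\ge2$ independent valence dimensions, the retention events of any two memories other than the latest one are strictly positively correlated. These are the Pareto record events of a sample with independent coordinates. More generally, conditioning on the loss of any finite set of old memories makes the retention pattern of the more recent ones stochastically smaller. For $n=2$, all increasing functions of a recent block and of an older block are nonnegatively correlated. For fixed $n\ge2$ we also find the pairwise covariance asymptotically as the larger age grows, uniformly in the smaller age.
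\end{abstract}

\section*{Introduction}

A model of memory with few parameters makes predictions about much more than the curve it was designed to explain. In the retroactive interference model of Georgiou, Katkov and Tsodyks \cite{georgiou,models}, a single integer $n$ determines the joint fate of all presented items. Katkov \cite{notes} studied two consequences: the extreme numbers of items retained when a list is reordered, and the probability that two given items are both retained. The second was motivated by simulations showing nonzero correlations for $n>1$. The answer is a multiple alternating sum, which does not display the sign or the size of the correlation.

In this note we ask what the loss of some memories tells us about the others. Even for two memories there are competing effects. If the younger one survived, its valences are probably large, and it may well have erased the older one. Its survival also suggests that the items that followed it were weak, which favours the older one. For $n=1$ the effects cancel exactly, by R\'enyi's theorem on the independence of records \cite{renyi}.

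Read backwards in time, retained memories are the Pareto records of a sequence of random vectors (see \cite{hwang,fill}). Their total number is well understood. Its asymptotic variance was found in \cite{bai98}, and a central limit theorem with a rate in \cite{bai05}. These results control the sum of all covariances, but not the individual terms. Jacobovic and Zuk \cite{jacobovic} proved a correlation inequality for the maximal points of a sample without time order. The closest result on signs that we know is due to Hammett and Pittel \cite{hammett}. In the present language, their lower bound on the probability that two permutations are comparable in the weak order says that for $n=2$ a whole list is retained at least as often as independence would predict.

We label memories by age, so that memory $1$ was presented last. Memory $i$ has valences $v_{d,i}$, $d=1,\dots,n$. All valences are independent with a common continuous distribution, which we may take to be uniform on $[0,1]$. We write $i\succ j$ if $v_{d,i}>v_{d,j}$ for every $d$. Memory $j$ is erased if $i\succ j$ for some $i<j$. Let $I_j=0$ in this case and $I_j=1$ otherwise, and let $p_j=P(I_j=1)$. Always $I_1=1$. Throughout, `increasing' means nondecreasing.

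We first prove an inequality for one random ranking. Applied one dimension at a time, it gives the sign of the correlations. We then find their size at large ages, which turns out to be governed by the minimal number of retained items of \cite{notes}.

\section*{Random rankings of a partially ordered set}

Each dimension ranks the memories, and so removes some relations from the partial order formed by the previous dimensions. We regard a strict partial order on $\{1,\dots,k\}$ as the set of pairs $(a,b)$ with $a$ above $b$. A function of partial orders is increasing if it is increasing under inclusion. A \emph{ranking} $\pi$ is a linear order, and $\pi^{ab}$ is the ranking in which $a$ and $b$ have exchanged places.

Johnson, Leader and Long \cite{jll} proved that two events increasing in the strong Bruhat order are nonnegatively correlated, and that this fails for two events increasing in the weak order. When $Q$ is linear, the next proposition is the mixed case, with one function of each kind. As in \cite{jll}, we slice the set of rankings and use induction.

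\begin{proposition}\label{ranking}
Let $Q$ be a partial order on $\{1,\dots,k\}$ and $F$ an increasing function of partial orders. Let $\Phi$ be a function of rankings such that
\begin{align}
\Phi(\pi)\ge\Phi(\pi^{ab})\quad\text{whenever }(a,b)\in Q\cap\pi. \label{swap}
\end{align}
Then $\Cov(F(Q\cap\pi),\Phi(\pi))\ge0$ for a uniformly random ranking $\pi$.
\end{proposition}

\begin{proof}
Step 1. Reduction to the top element.

The case $k=1$ is trivial. Let $A$ be the top element of $\pi$. Given $A=a$, the other elements have a uniform ranking $\pi'$, and $Q\cap\pi$ is the union of $Q\cap\pi'$ and a fixed set of pairs. Both hypotheses pass to $\pi'$, so the conditional covariance is nonnegative by induction. It remains to show that $\Cov(F_A,\Phi_A)\ge0$, where
\[
F_a=E[F(Q\cap\pi)\mid A=a],\qquad \Phi_a=E[\Phi(\pi)\mid A=a].
\]

If $(a,b)\in Q$, the map $\pi\mapsto\pi^{ab}$ is a bijection from rankings with top $a$ to rankings with top $b$, and \eqref{swap} gives $\Phi_a\ge\Phi_b$. Hence every set $U=\{a:\Phi_a\ge t\}$ is an upper set: $b\in U$ and $(a,b)\in Q$ imply $a\in U$. Up to an additive constant, $\Phi_A$ is a nonnegative combination of the indicators of the events $A\in U$. So it suffices to prove
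\begin{align}
E[F(Q\cap\pi)\mid A\in U]\ge E[F(Q\cap\pi)\mid A\notin U] \label{upper}
\end{align}
for every nonempty proper upper set $U$.

Step 2. Promoting an upper set.

A uniform ranking consists of three independent uniform objects: a ranking of $U$, a ranking of its complement, and the set $Z$ of the $|U|$ positions occupied by $U$. With position $1$ at the top, $A\in U$ means $1\in Z$.

Sample $\pi$ conditionally on $1\notin Z$. Replace a uniformly chosen element of $Z$ by $1$, and keep the two internal rankings. By symmetry the new set is uniform among the sets of size $|U|$ containing $1$. The new ranking $\tilde\pi$ therefore has the conditional law given $A\in U$.

For each $r$, the $r$th smallest element of $Z$ has not increased, and the $r$th smallest element of its complement has not decreased. Thus members of $U$ can only move up, and the others can only move down. A pair of $Q$ lies inside $U$, or inside the complement, or has its upper element in $U$ and its lower element outside. In each case, if it belongs to $\pi$ then it belongs to $\tilde\pi$. Hence $Q\cap\pi\subseteq Q\cap\tilde\pi$, which proves \eqref{upper}.
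\end{proof}

\section*{Sign of retention correlations}

\subsection*{Recent and old memories}

Let $P_k$ be the order $\succ$ restricted to the $k$ most recent memories. Adding relations to $P_k$ can only erase more of them. So every increasing function of $I_1,\dots,I_k$ is a decreasing function of $P_k$. The same holds for the number of maximal elements of $P_k$, which is the minimal number of these items retained over all presentation orders \cite{notes}. We can treat all such quantities together.

\begin{proposition}\label{blocks}
Let $1\le k<T$, let $h$ be an increasing function of partial orders on $\{1,\dots,k\}$, and let $f$ be increasing on $\{0,1\}^k$.

(1) For every $n$ and every $W\subseteq\{k+1,\dots,T\}$,
\[
E[h(P_k)\mid I_j=0\text{ for all }j\in W]\ge E\,h(P_k).
\]
In particular, this conditioning does not raise the mean of $f(I_1,\dots,I_k)$.

(2) For $n=2$ and every increasing $g$, $\Cov(h(P_k),g(I_{k+1},\dots,I_T))\le0$. In particular,
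\[
\Cov\big(f(I_1,\dots,I_k),\,g(I_{k+1},\dots,I_T)\big)\ge0 .
\]
\end{proposition}

\begin{proof}
Put $\phi=\prod_{j\in W}(1-I_j)$ in part (1) and $\phi=-g(I_{k+1},\dots,I_T)$ in part (2). We must show that $\Cov(h(P_k),\phi)\ge0$.

Let $\mathcal F_d$ be generated by all valences in dimensions $1,\dots,d$, and put $h_d=E[h(P_k)\mid\mathcal F_d]$ and $\phi_d=E[\phi\mid\mathcal F_d]$. Let $\pi_d$ be the ranking of memories $1,\dots,k$ in dimension $d$, and let $Q_d=\pi_1\cap\dots\cap\pi_d$. Then $P_k=Q_n$.

Step 1. Exchanging valences between two recent memories.

Take distinct $a,b\le k$. Fix the valences of all other memories, and fix the unordered pair $\{v_{d,a},v_{d,b}\}$ for each $d$. What remains random is a uniform element $\sigma$ of the multiplicative group $\{-1,1\}^n$, where $\sigma_d=1$ means $v_{d,a}>v_{d,b}$.

For $j>k$ let $G_j$ be the set of $\sigma$ for which memory $j$ is erased. We claim that \emph{$G_j$ is empty or a subgroup}. If a memory other than $a,b$ erases $j$, then $G_j$ is the whole group. Otherwise, if $v_{d,j}$ exceeds both values of the pair in some dimension, then $G_j$ is empty. In the remaining case, consider the dimensions in which $v_{d,j}$ lies between the two values. Memory $j$ is erased exactly when one of $a,b$ receives the larger value in all these dimensions. This says that $\sigma$ is constant on them, which defines a subgroup.

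Step 2. Averaging over the remaining dimensions.

Let $d\ge2$ and $(a,b)\in Q_{d-1}\cap\pi_d$, so that $\sigma_1=\dots=\sigma_d=1$. We claim that exchanging $v_{d,a}$ and $v_{d,b}$ does not increase $\phi_d$.

In part (1), the set
\[
\{\sigma:\sigma_1=\dots=\sigma_{d-1}=1\}\cap\bigcap_{j\in W}G_j
\]
is empty or a subgroup. Its elements with $\sigma_d=-1$, if there are any, form a coset of its elements with $\sigma_d=1$. Therefore the average of $\phi$ over $\sigma_{d+1},\dots,\sigma_n$ is at least as large for $\sigma_d=1$ as for $\sigma_d=-1$. (This kind of positivity is familiar from Griffiths' inequalities for spins \cite{ginibre}.) Averaging also over the fixed data in dimensions $d+1,\dots,n$ proves the claim.

In part (2) we have $d=n=2$ and $\phi_d=\phi$. Before the exchange $\sigma$ is the identity, which belongs to every nonempty $G_j$. The exchange can therefore only raise $I_{k+1},\dots,I_T$, and the claim follows again.

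Step 3. Summing over dimensions.

Let $\mathcal G_d$ be generated by $\mathcal F_{d-1}$, the valences $v_{d,j}$ with $j>k$, and the unordered set $\{v_{d,1},\dots,v_{d,k}\}$. The ranking $\pi_d$ is uniform and independent of $\mathcal G_d$, and together they generate $\mathcal F_d$. We have $h_d=F_d(Q_d)$, where
\[
F_d(R)=E\,h(R\cap\pi_{d+1}\cap\dots\cap\pi_n)
\]
is increasing. It follows that $E[h_d\mid\mathcal G_d]=h_{d-1}$, and so
\begin{align}
\Cov(h(P_k),\phi)=\sum_{d=1}^nE[(h_d-h_{d-1})\phi_d]=\sum_{d=1}^nE\,\Cov(h_d,\phi_d\mid\mathcal G_d). \label{sum}
\end{align}
Relabelling the $k$ recent memories does not change $\phi$. Hence $\phi_1$ does not depend on $\pi_1$, and the term $d=1$ vanishes. For $d\ge2$ and given $\mathcal G_d$, Step 2 shows that $\phi_d$ satisfies \eqref{swap} as a function of $\pi_d$, with $Q=Q_{d-1}$. By Proposition \ref{ranking}, each conditional covariance in \eqref{sum} is nonnegative.
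\end{proof}

\subsection*{Pairs and groups of memories}

A natural null hypothesis is that items are forgotten independently, with the same retention curve. Let $I_1^*,I_2^*,\dots$ be independent indicators with $P(I_j^*=1)=p_j$. A function on $\{0,1\}^T$ is \emph{supermodular} if its increment in any variable is an increasing function of the other variables.

\begin{proposition}\label{pairs}
(1) If $n\ge2$ and $2\le i<j$, then $\Cov(I_i,I_j)>0$.

(2) For every $n$ and every supermodular $\psi$, $E\,\psi(I_1,\dots,I_T)\ge E\,\psi(I_1^*,\dots,I_T^*)$.
\end{proposition}

\begin{proof}
(1) Use \eqref{sum} with $k=i$, $h(P_k)=1-I_i$ and $W=\{j\}$. All terms are nonnegative. The last is the mean of
\[
\Cov(I_i,I_j\mid\mathcal F_{n-1})=E[\Cov(h_n,\phi_n\mid\mathcal G_n)\mid\mathcal F_{n-1}]\ge0 .
\]
With positive probability, in each of the first $n-1$ dimensions the three largest valences among memories $1,\dots,j$ belong to $1$, $j$ and $i$, in this order. On this event $I_i=1$ exactly when $v_{n,i}>v_{n,1}$, and $I_j=1$ exactly when $v_{n,j}>v_{n,1}$. The conditional covariance is then $\frac13-\frac14>0$.

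(2) We use the standard replacement argument (see \cite{ruschendorf}). Take the $I^*_j$ independent of the valences. For $j\ge2$ write
\[
\psi(I_1,\dots,I_j,I^*_{j+1},\dots,I^*_T)=\psi(I_1,\dots,I_{j-1},0,I^*_{j+1},\dots,I^*_T)+I_j\Delta .
\]
For fixed values of the starred variables, $\Delta$ is an increasing function of $I_1,\dots,I_{j-1}$. Proposition \ref{blocks}(1) with $k=j-1$ and $W=\{j\}$ gives $E[I_j\Delta]\ge p_jE\Delta=E[I_j^*\Delta]$. So replacing $I_j$ by $I_j^*$ does not increase the mean. Do this for $j=T,\dots,2$, and note that $I_1=I_1^*=1$.
\end{proof}

For example, for any finite set of ages $W$ and any $n$,
\begin{align*}
P(\text{all of $W$ retained})&\ge\prod_{j\in W}p_j,&
P(\text{all of $W$ erased})&\ge\prod_{j\in W}(1-p_j).
\end{align*}
The first inequality with $n=2$ and $W=\{1,\dots,T\}$ is the bound of \cite{hammett}. Also, every convex function of the number of items retained in $W$ has mean at least as large as under the null hypothesis.

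\section*{Size of pairwise correlations}

By symmetry, $\mu_i=ip_i$ is the expected number of maximal elements of $P_i$. It is thus the expected minimal number of retained items for a list of length $i$. At large ages the covariance factors into $\mu_i-1$, a power of the larger age, and a function of the ratio of the ages.

Let $\alpha_l$ and $\beta_m$ be independent products of $l$ and of $m$ independent uniform variables on $[0,1]$, with $\alpha_0=\beta_0=1$. For $0<\theta\le1$ define
\begin{align}
\rho_n(\theta)=\sum_{m=1}^{n-1}\binom{n-1}{m}E\,\frac1{\beta_m+\theta\,\alpha_{n-1-m}(1-\beta_m)} . \label{rho}
\end{align}
Each denominator is at least $\theta\sqrt{\alpha_{n-1-m}\beta_m}$. Hence for $n\ge2$ the function $\rho_n$ is finite, continuous and positive.

\begin{proposition}\label{size}
Fix $n\ge2$. As $j\to\infty$, uniformly in $2\le i<j$,
\begin{align}
\Cov(I_i,I_j)=(1+o(1))\,\frac{\mu_i-1}{j^2}\,\rho_n\!\left(\frac ij\right). \label{asym}
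\end{align}
For $n=2$ this reads
\[
\Cov(I_i,I_j)=(1+o(1))\left(\frac12+\frac13+\dots+\frac1i\right)\frac{\log(j/i)}{j\,(j-i)} .
\]
\end{proposition}

\begin{proof}
Step 1. Single memories.

For $m\ge1$ the density of $\beta_m$ is $\ell_m(x)=\log^{m-1}(1/x)/(m-1)!$ on $(0,1)$. Put $L(N)=\ell_n(1/N)$. Constants $C$ depend only on $n$ unless stated otherwise. For $N\ge2$ and $0<t<N$,
\begin{align}
\frac{\ell_n(t/N)}{L(N)}\le C(1+|\log t|)^{n-1}, \label{slow}
\end{align}
and the ratio tends to $1$ for fixed $t$ as $N\to\infty$. Dominated convergence gives
\begin{align}
p_i&=\int_0^1\ell_n(x)(1-x)^{i-1}dx\sim\frac{L(i)}i, \label{p}\\
q_j&:=p_{j-1}-p_j=\int_0^1x\,\ell_n(x)(1-x)^{j-2}dx\sim\frac{L(j)}{j^2}. \label{q}
\end{align}
For $i\ge2$ we have $\mu_i>1$, since $P_i$ has two or more maximal elements with positive probability. Together with \eqref{p}, this shows that $\mu_i$, $\mu_i-1$ and $L(i)$ are within constant factors of one another for all $i\ge2$.

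Step 2. An integral for the covariance.

Put $w_d=1-v_{d,i}$ and $u_d=1-v_{d,j}$. A new memory dominates $i$, $j$, or both with respective probabilities
\[
a=\prod_dw_d,\qquad b=\prod_du_d,\qquad c=\prod_d\min(u_d,w_d).
\]
As in \cite{notes}, $P(I_i=I_j=1)$ is the integral of $(1-b)^{j-i-1}(1-a-b+c)^{i-1}$ over all $u,w$ for which $i\not\succ j$. Where $i\succ j$ we have $c=a$, so the excluded region would contribute $q_j$. Replacing $c$ by $ab$ and integrating over all $u,w$ gives $p_ip_{j-1}=p_ip_j+p_iq_j$. Therefore
\begin{align}
\Cov(I_i,I_j)&=J-(1-p_i)q_j,\qquad J=\iint K\,du\,dw, \label{cov}\\
K&=(1-b)^{j-i-1}\left[(1-a-b+c)^{i-1}-(1-a-b+ab)^{i-1}\right]. \nonumber
\end{align}

We change variables as in the variance calculation of \cite{hwang}. Split the integral according to the set of dimensions with $u_d<w_d$, and let $m$ be its size. Put $y_d=\max(u_d,w_d)$ and $r_d=\min(u_d,w_d)/y_d$. The Jacobian is $x=\prod_dy_d$. Let $\beta$ be the product of the $r_d$ over the $m$ chosen dimensions, and $\alpha$ their product over the others. Then $a=x\alpha$, $b=x\beta$, $c=x\alpha\beta$, and
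\begin{align}
J=\sum_{m=0}^n\binom nmJ_m,\qquad J_m=E\int_0^1x\,\ell_n(x)\,K\,dx, \label{Jm}
\end{align}
where $(\alpha,\beta)=(\alpha_{n-m},\beta_m)$ in $J_m$.

We have $0\le c-ab\le x\alpha\beta$ and $0\le1-a-b+c\le1-x(\alpha+\beta)/2$. The mean value theorem then gives, for all $2\le i<j$,
\begin{align}
0\le K\le e^3\,i\,x\alpha\beta\,e^{-x(j\beta+i\alpha)/2}. \label{bound}
\end{align}

Step 3. Large ages.

By compactness it suffices to prove \eqref{asym} along sequences with $j\to\infty$ and $\theta=i/j\to\theta_0\in[0,1]$.

\medskip
{\bf Case 1: $\theta_0>0$}

Substitute $x=t/j$ in \eqref{Jm}. For fixed $t,\alpha,\beta$ we have $K\to e^{-tD}-e^{-tD_0}$, where
\[
D=\beta+\theta_0\alpha(1-\beta),\qquad D_0=\beta+\theta_0\alpha .
\]
By \eqref{slow} and \eqref{bound}, the integrand of $j^2J_m/L(j)$ is eventually at most
\[
C\,t^2(1+|\log t|)^{n-1}\alpha\beta\,e^{-t\theta_0(\alpha+\beta)/4}.
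\]
Up to a constant depending on $n$ and $\theta_0$, its integral over $t$ is at most $\alpha\beta(\alpha+\beta)^{-7/2}\le(\alpha\beta)^{-3/4}$, which has finite mean. Dominated convergence therefore applies.

To write the limit, define commuting operators on nonnegative functions by
\[
\mathcal AF(\alpha,\beta)=\int_0^1F(r\alpha,\beta)\,dr,\qquad
\mathcal BF(\alpha,\beta)=\int_0^1F(\alpha,r\beta)\,dr .
\]
Since $EF(\alpha_l,\beta_m)=\mathcal A^l\mathcal B^mF(1,1)$, we obtain
\[
\frac{j^2J}{L(j)}\to(\mathcal A+\mathcal B)^n\left(D^{-2}-D_0^{-2}\right)(1,1).
\]
Both $D$ and $D_0$ are affine in each variable, and $\int_0^1(y+zr)^{-2}dr=1/(y(y+z))$. Hence
\[
(\mathcal A+\mathcal B)\left(D^{-2}-D_0^{-2}\right)=\left(\frac1\beta+\frac1{\theta_0\alpha}\right)\left(\frac1D-\frac1{D_0}\right)=\frac1D .
\]
The limit is thus $(\mathcal A+\mathcal B)^{n-1}D^{-1}(1,1)=1+\rho_n(\theta_0)$, where the $1$ is the term $\mathcal A^{n-1}D^{-1}(1,1)$. By \eqref{p} and \eqref{q}, $j^2(1-p_i)q_j/L(j)\to1$ and $\mu_i-1\sim L(j)$. Now \eqref{cov} gives \eqref{asym}.

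\medskip
{\bf Case 2: $\theta_0=0$}

Here $i$ may be bounded or not. Put $\Lambda=\log(1/\theta)\to\infty$.

We start with $\rho_n$. For $m\ge1$ and $0<\delta<1$, splitting the integral at $\beta=\delta$ gives
\[
\int_0^1\frac{\ell_m(\beta)}{\beta+\delta}\,d\beta=\frac{\log^m(1/\delta)}{m!}+O\left((1+\log(1/\delta))^{m-1}\right).
\]
With $\delta=\theta\alpha_{n-1-m}$, the denominator in \eqref{rho} lies between $(1-\theta)(\beta_m+\delta)$ and $\beta_m+\delta$. So the $m$th term is $O(\Lambda^m)$, the term $m=n-1$ dominates, and
\begin{align}
\rho_n(\theta)\sim L(1/\theta). \label{rho0}
\end{align}

Next consider $J_n$, in which $\alpha=1$. Substitute $x=s/i$ and $x\beta=t/j$, so that $x\,dx\,d\beta=ds\,dt/(ij)$. Then
\[
K=\left(1-\frac si\right)^{i-1}\frac{i-1}j\,\kappa(t),\qquad
\kappa(t)=\frac t{i-1}\sum_{r=j-i-1}^{j-3}\left(1-\frac tj\right)^r ,
\]
and we set $\kappa(t)=0$ for $t\ge j$. This gives
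\[
\frac{j^2J_n}{(i-1)p_iL(1/\theta)}=\int_0^i\nu_i(s)\,Y(s)\,ds,\qquad
Y(s)=\int_0^{s/\theta}\kappa(t)\,\frac{\ell_n(\theta t/s)}{L(1/\theta)}\,dt,
\]
where $\nu_i(s)=\ell_n(s/i)(1-s/i)^{i-1}/\mu_i$ is a probability density on $(0,i)$.

We have $\kappa(t)\to te^{-t}$, and eventually $\kappa(t)\le te^{-t/2}$ for all $t$. By \eqref{slow}, $Y(s)\to1$ for each $s>0$, and $Y(s)\le C(1+|\log s|)^{n-1}$. By Step 1, $\nu_i(s)\le C(1+|\log s|)^{n-1}e^{-s/2}$ for all $i\ge2$. Dominated convergence gives $\int\nu_i|Y-1|\,ds\to0$, and so
\begin{align}
j^2J_n\sim(i-1)p_i\,L(1/\theta). \label{main}
\end{align}

For the other terms we use \eqref{bound} with $\lambda=j\beta+i\alpha$ and the estimate
\[
\int_0^1x^2\ell_n(x)e^{-\lambda x/2}dx\le C\lambda^{-3}\log^{n-1}(2+\lambda),\qquad\lambda>0,
\]
which follows by substituting $x=t/\lambda$. For $m=0$ we have $j\le\lambda\le2j$. Since $\log j=\Lambda+\log i\le C\Lambda\log i$,
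\[
j^2J_0\le C\,\theta\,\Lambda^{n-1}L(i).
\]
For $1\le m\le n-1$, substitute $\beta=\theta\alpha\tau$, so that $\lambda=i\alpha(1+\tau)$. The powers of $\alpha$ cancel, leaving
\[
j^2J_m\le C\,E\int_0^{1/(\theta\alpha)}\frac{\tau\,\ell_m(\theta\alpha\tau)}{(1+\tau)^3}\log^{n-1}(2+i+i\tau)\,d\tau\le C\Lambda^{m-1}L(i).
\]
Here we used $\ell_m(\theta\alpha\tau)\le(\Lambda+|\log\alpha|+|\log\tau|)^{m-1}$ and the finiteness of all moments of $\log\alpha$. Thus $j^2J_m=o(\mu_iL(1/\theta))$ for every $m<n$.

Finally, \eqref{q} and the inequality $(1+\log i/\Lambda)^{n-1}-1\le CL(i)/\Lambda$ give
\[
\frac{j^2(1-p_i)q_j}{L(1/\theta)}=(1+o(1))(1-p_i)\left(1+\frac{\log i}\Lambda\right)^{n-1}=1-p_i+o(\mu_i).
\]
Inserting these estimates and \eqref{main} into \eqref{cov},
\[
\frac{j^2\Cov(I_i,I_j)}{L(1/\theta)}=(i-1)p_i-(1-p_i)+o(\mu_i)=(1+o(1))(\mu_i-1).
\]
With \eqref{rho0} this proves \eqref{asym}.

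For $n=2$, the integrals in \eqref{p} and \eqref{rho} give $\mu_i=1+\frac12+\dots+\frac1i$ and $\rho_2(\theta)=\log(1/\theta)/(1-\theta)$.
\end{proof}

As a check, $\int_0^1\rho_2(\theta)\,d\theta=\pi^2/6$. This agrees with the known asymptotic variance $(\frac12+\frac{\pi^2}6)\log^2T$ of the number of items retained from a list of length $T$ when $n=2$ \cite{bai98}. In terms of a directly measurable ratio, Proposition \ref{size} says that
\[
\frac{P(I_j=1\mid I_i=1)}{P(I_j=1)}-1\sim\left(1-\frac1{\mu_i}\right)\frac{\theta\rho_n(\theta)}{\mu_j},\qquad\theta=\frac ij .
\]
At a fixed ratio of ages, the relative effect decays only as $(\log j)^{-(n-1)}$.

\section*{Limits of the inequalities}

\paragraph{Dependent dimensions}
The sign does not follow from the erasure rule alone. Let the valence vectors be independent and uniform on the union of the three squares $[r-1,r]\times[3-r,4-r]$, $r=1,2,3$. Memories in different squares are almost surely incomparable. Hence $P(I_2=0)=\frac1{12}$, $P(I_3=0)=\frac2{12}-\frac1{81}$ and $P(I_2=I_3=0)=\frac1{81}$, which gives $\Cov(I_2,I_3)=-\frac1{1944}$.

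\paragraph{The lattice condition}
The usual route to positive correlations is the FKG lattice condition $P(\eta\vee\eta')P(\eta\wedge\eta')\ge P(\eta)P(\eta')$ \cite{fkg}. It fails for retention patterns already when $n=2$.

Let $V_k$ be the area dominated by memories $1,\dots,k$. Let $\eta$ be a possible pattern of length $6$ whose last $1$ is at age $m$. The probability of $\eta$ followed by $N$ zeros is $E[\mathbf 1_\eta V_6^N]$. Divide the valences of the six memories by their maximum in each dimension. The two maxima are independent of each other and of the rescaled valences, and each has $N$th moment $6/(N+6)$. On $\eta$, the rescaled area equals $1$ exactly when memory $m$ holds both maxima. Memory $m$ does so with probability $1/36$, independently of $P_{m-1}$. Therefore
\begin{align}
N^2E[\mathbf 1_\eta V_6^N]\to P(I_l=\eta_l\text{ for all }l<m). \label{zeros}
\end{align}
By transitivity, erased memories can be ignored as erasers. Expanding the areas by inclusion and exclusion, we get
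\begin{align*}
P(I_3=1,\ I_4=I_5=0)&=EV_3^2-EV_2^3=\tfrac{987-438}{3600},\\
P(I_3=1,\ I_2=I_4=I_5=0)&=EV_1V_2^2-EV_1^4=\tfrac{284-144}{3600}.
\end{align*}
So the limits \eqref{zeros} for the patterns $101000$, $111000$, $101001$ and $111001$ are $\frac14$, $\frac34$, $\frac{140}{3600}$ and $\frac{409}{3600}$. The lattice condition for all $N$ would require $409\ge420$.

\medskip
We do not know whether Proposition \ref{blocks}(2) holds for $n\ge3$. We also do not know, for any $n\ge2$, whether the retention indicators are associated, that is, whether two increasing functions remain nonnegatively correlated when they depend on overlapping or interleaved sets of ages.

\begin{thebibliography}{99}

\bibitem{georgiou}
Antonios Georgiou, Mikhail Katkov, and Misha Tsodyks.
\newblock Retroactive interference model of forgetting.
\newblock {\em The Journal of Mathematical Neuroscience}, 11(1):1--15, 2021.

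\bibitem{models}
Mikhail Katkov, Michelangelo Naim, Antonios Georgiou, and Misha Tsodyks.
\newblock Mathematical models of human memory.
\newblock {\em Journal of Mathematical Physics}, 63(7):073303, 2022.

\bibitem{notes}
Mikhail Katkov.
\newblock Notes on retroactive interference model of forgetting.
\newblock arXiv:2312.16086, 2023.

\bibitem{renyi}
Alfr\'ed R\'enyi.
\newblock Th\'eorie des \'el\'ements saillants d'une suite d'observations.
\newblock {\em Ann. Fac. Sci. Univ. Clermont-Ferrand}, 8:7--13, 1962.

\bibitem{hwang}
Hsien-Kuei Hwang and Tsung-Hsi Tsai.
\newblock Multivariate records based on dominance.
\newblock {\em Electronic Journal of Probability}, 15:1863--1892, 2010.

\bibitem{fill}
James~Allen Fill and Ao~Sun.
\newblock On the probability of a Pareto record.
\newblock arXiv:2402.17220, 2024.

\bibitem{bai98}
Zhi-Dong Bai, Chern-Ching Chao, Hsien-Kuei Hwang, and Wen-Qi Liang.
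\newblock On the variance of the number of maxima in random vectors and its applications.
\newblock {\em The Annals of Applied Probability}, 8(3):886--895, 1998.

\bibitem{bai05}
Zhi-Dong Bai, Luc Devroye, Hsien-Kuei Hwang, and Tsung-Hsi Tsai.
\newblock Maxima in hypercubes.
\newblock {\em Random Structures and Algorithms}, 27(3):290--309, 2005.

\bibitem{jacobovic}
Royi Jacobovic and Or~Zuk.
\newblock A correlation inequality for random points in a hypercube with some implications.
\newblock arXiv:2209.00346, 2022.

\bibitem{hammett}
Adam Hammett and Boris Pittel.
\newblock How often are two permutations comparable?
\newblock {\em Transactions of the American Mathematical Society}, 360(9):4541--4568, 2008.

\bibitem{jll}
J.~Robert Johnson, Imre Leader, and Eoin Long.
\newblock Correlation for permutations.
\newblock arXiv:1909.03770, 2019.

\bibitem{ginibre}
Jean Ginibre.
\newblock General formulation of Griffiths' inequalities.
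\newblock {\em Communications in Mathematical Physics}, 16:310--328, 1970.

\bibitem{ruschendorf}
Ludger R\"uschendorf.
\newblock Comparison of multivariate risks and positive dependence.
\newblock {\em Journal of Applied Probability}, 41(2):391--406, 2004.

\bibitem{fkg}
Cees~M. Fortuin, Pieter~W. Kasteleyn, and Jean Ginibre.
\newblock Correlation inequalities on some partially ordered sets.
\newblock {\em Communications in Mathematical Physics}, 22:89--103, 1971.

\end{thebibliography}

\end{document}
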